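# Neural networks become trees with hyperplanes by repeating one substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas, Mazumder and Sobiesk showed that optimal trees with hyperplane splits fit training data at least as well as feedforward, convolutional and recurrent networks with perceptron or ReLU activations. We derive all twelve cases of their result, with the same depths, from one substitution rule whose proof takes two sentences. The argument starts with the network's output as a single leaf and removes the intermediate variables from last to first. It uses no activation patterns, input regions or products of weight matrices, and the tree agrees with the network at every input. We also include a short proof of the converse.

**Keywords:** Neural Networks, Optimal Trees, Hyperplane Splits, Substitution

## 1. Introduction

A neural network makes a prediction by computing many intermediate quantities, each of which may be reused later. A decision tree stores nothing and only asks questions about its input. When the questions are linear inequalities and the tree is chosen to minimize training error, one obtains optimal classification trees with hyperplanes, or OCT-Hs (Bertsimas and Dunn (2017)), and their regression counterparts, ORT-Hs.

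Bertsimas et al. (2018) proved that these trees match neural networks at the depths in Table 1. They give six constructions for classification and adapt each to regression. Related conversions appear in Nguyen et al. (2020), Aytekin (2022) and Monke et al. (2025). These exact conversions all run forward through the network. At each node of the tree they find affine formulas for the neurons visited so far, valid for the inputs that reach that node. The shortest version we know concerns threshold circuits, where the formulas are constants; see Esfandiari and Hajiaghayi (2027, Corollary 29), and Gröger and Turán (1991) for early work on the connection. With ReLUs and pooling, the formulas are functions of the input that must be updated along each path.

The work closest to ours is that of Schlüter et al. (2023). They develop an algebra of decision structures with affine leaves, define the composition of two such structures, and apply it to ReLU networks. Nolte et al. (2023) use it to handle the argmax of a classifier. Our rule corresponds to the case of their composition in which the first structure is a single split.

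In this paper we observe that this case is enough, provided the network is processed backward. Its correctness is immediate from the meaning of a split, so no general composition theorem is needed.

### Contributions

1. We obtain every entry of Table 1 from one lemma, in which the depth of the tree is the number of comparisons being eliminated.

2. We remove the invariant on which the forward proofs rest. Converting a network to a tree never requires us to ask which inputs reach a node, or what the neurons compute on them.

3. We need no separate tree construction for pooling, recurrence or argmax. The same rule handles all three.

| Activation | Network | OCT-H depth | ORT-H depth | Section |
|---|---|---|---|---|
| Perceptron | Feedforward or convolutional | $N_1$ | $N_1$ | 3.2 |
| Perceptron | Recurrent | $T^*N_1$ | $T^*N_1$ | 3.2 |
| ReLU | Feedforward or convolutional | $q-1+\sum_\ell N_\ell$ | $\sum_\ell N_\ell$ | 3.3 |
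| ReLU | Recurrent | $q-1+T^*N_1$ | $T^*N_1$ | 3.3 |

Table 1: Sufficient depths for a network with $N_\ell$ nodes in hidden layer $\ell$, $q$ outputs and, if recurrent, $T^*$ time steps.

The contribution is the shorter derivation. The theorems, and the running comparisons used for pooling and argmax, are due to Bertsimas et al. (2018), and our trees are essentially theirs. The rule itself is the distributive law for conditional expressions of McCarthy (1963), applied backward as in the assignment axiom of Hoare (1969). Nguyen et al. (2020) also work backward in their approximate Extended C-Net method, which projects a learned tree from the last hidden layer to the inputs.

Section 2 defines the models, Section 3 converts networks to trees, Section 4 proves the converse, and Section 5 concludes.

## 2. Mathematical Description of the Networks and Trees

The definitions below include all the models of Bertsimas et al. (2018).

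### 2.1 Neural Networks

A hidden node computes $\phi(z)$, where $z$ is its preactivation. The activation is either the perceptron $\phi(z)=1\{z\ge 0\}$ or the rectified linear unit (ReLU) $\phi(z)=\max(z,0)$.

- A feedforward network (FNN) has hidden layers of sizes $N_1,\dots,N_L$. Each preactivation is affine in the output of the preceding layer, or in the input $\mathbf x$ for the first layer.
- A convolutional network (CNN) may also apply max pooling to some layers. The nodes of such a layer are partitioned into blocks, and the layer outputs only the largest value in each block.
- A recurrent network (RNN) reads $\mathbf x=(\mathbf x_1,\dots,\mathbf x_{T^*})$ using $N_1$ hidden nodes. Preactivations at time $t$ are affine in $\mathbf x_t$ and the hidden values at time $t-1$, which are zero initially. We count each time step as a layer.

Let $M$ be the total number of hidden nodes, so that $M=\sum_\ell N_\ell$ for an FNN or CNN and $M=T^*N_1$ for an RNN.

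The scores $\mathbf o=(o_1,\dots,o_q)$ are affine in the output of the last layer. A regression network returns $\mathbf o$. A ReLU classifier returns the smallest index $i$ maximizing $o_i$. A perceptron classifier does the same after applying an output function $\phi_O$ to $\mathbf o$. Normally $\phi_O$ applies the perceptron to each coordinate, but in Theorem 2 it may be arbitrary.

### 2.2 Optimal Trees with Hyperplanes

Write

$$
\langle a;\,u,\,v\rangle=\begin{cases}u,&\text{if } a<0,\\ v,&\text{if } a\ge 0.\end{cases}
$$

A tree in a given set of variables is either a leaf, labeled by a function of those variables, or a split $\langle a;\mathcal T',\mathcal T''\rangle$, where $a$ is affine (possibly constant) and $\mathcal T',\mathcal T''$ are trees. Its depth is the largest number of splits on a path from the root to a leaf.

A classification tree is a tree in $\mathbf x$ whose leaves are constants in $\{1,\dots,q\}$. A regression tree has constant or affine leaves with values in $\mathbb R^q$. An OCT-H or ORT-H of maximum depth $d$ minimizes the training error over trees of its kind with depth at most $d$. Hence, if some such tree equals a network at every input, the optimal tree fits any training set at least as well as the network does.

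## 3. Neural Networks and Optimal Trees

We first prove the substitution rule and then apply it to each activation.

### 3.1 The Substitution Rule

A *program* with $m$ lines is a list of assignments

$$
y_j=\langle a_j;\,u_j,\,v_j\rangle,\qquad j=1,\dots,m, \tag{1}
$$

where $a_j,u_j,v_j$ are affine in $\mathbf x,y_1,\dots,y_{j-1}$. The tests $a_j$ are scalars, while $y_j,u_j,v_j$ may be vectors. The program returns $G(y_1,\dots,y_m)$, where $G$ is an arbitrary function.

For a tree $\mathcal T$, let $\mathcal T[y:=u]$ be the result of replacing $y$ by $u$ in all its tests and leaves.

**Lemma 1** *Let $\mathcal T_m$ be the single leaf $G$, and for $j=m,\dots,1$ put*

$$
\mathcal T_{j-1}=\big\langle a_j;\ \mathcal T_j[y_j:=u_j],\ \mathcal T_j[y_j:=v_j]\big\rangle. \tag{2}
$$

*Then $\mathcal T_0$ is a tree in $\mathbf x$ of depth $m$ that equals the program at every input.*

**Proof** Affine substitutions keep tests affine, so (2) turns a tree in $\mathbf x,y_1,\dots,y_j$ into a tree in $\mathbf x,y_1,\dots,y_{j-1}$ with one more level. The program sets $y_j=u_j$ when $a_j<0$ and $y_j=v_j$ otherwise, so at the values it computes we have $\mathcal T_0=\mathcal T_1=\dots=\mathcal T_m=G$. ■

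By (2), each leaf of $\mathcal T_0$ is obtained from $G$ by replacing $y_j$ with $u_j$ or $v_j$, for $j=m,\dots,1$. It remains to write each network as a program and read off the form of the leaves.

### 3.2 Perceptron Networks, OCT-Hs and ORT-Hs

**Theorem 2** *A classification or regression network with the perceptron activation equals a tree with constant leaves, of depth $N_1$ for an FNN or CNN and $T^*N_1$ for an RNN. An OCT-H or ORT-H of that maximum depth therefore fits any training set at least as well.*

**Proof** A perceptron is the line $y=\langle z;0,1\rangle$. Take as lines the $N_1$ first-layer nodes of the FNN or CNN, or the $T^*N_1$ nodes of the RNN in time order. The rest of the network depends on $\mathbf x$ only through these nodes, so we take it as $G$ and apply Lemma 1. Every argument of $G$ is replaced by $0$ or $1$, so the leaves are constant. ■

### 3.3 Rectified Linear Unit Networks, OCT-Hs and ORT-Hs

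**Theorem 3** *A ReLU FNN, CNN or RNN with $M$ hidden nodes equals a classification tree of depth $M+q-1$ if it is a classifier, and a regression tree of depth $M$ with affine leaves if it is a regression network. An OCT-H, or an ORT-H with affine leaves, of that maximum depth therefore fits any training set at least as well.*

**Proof** Regard an unpooled node as a block of size one. A block with preactivations $z_1,\dots,z_r$ outputs $\max(0,z_1,\dots,z_r)$. This is the value $p_r$ given by the $r$ lines

$$
p_i=\langle p_{i-1}-z_i;\ z_i,\ p_{i-1}\rangle,\qquad i=1,\dots,r, \tag{3}
$$

where $p_0$ stands for $0$. Listing the blocks layer by layer gives $M$ lines of the form (1), and the scores are affine in their variables.

For regression, apply Lemma 1 with $G=\mathbf o$. Since $G$ and the substitutions are affine, so are the leaves.

For classification, append $q-1$ lines that keep the best score so far and its index:

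$$
(s_i,k_i)=\big\langle s_{i-1}-o_i;\ (o_i,i),\ (s_{i-1},k_{i-1})\big\rangle,\qquad i=2,\dots,q, \tag{4}
$$

where $(s_1,k_1)$ stands for $(o_1,1)$. A tie keeps the earlier index, so $k_q$ is the predicted class. Apply Lemma 1 with $G=k_q$. Each $k_i$ is replaced by $i$ or $k_{i-1}$, so the leaves are constants in $\{1,\dots,q\}$. ■

This establishes all of Table 1, including at ties and at inputs lying on the hyperplanes.

As an example, consider the regression RNN with $y_1=\max(x_1,0)$, $y_2=\max(x_2+y_1,0)$ and output $y_2$. Rule (2) gives

$$
\begin{aligned}
\mathcal T_2&=y_2,\\
\mathcal T_1&=\langle -x_2-y_1;\ x_2+y_1,\ 0\rangle,\\
\mathcal T_0&=\big\langle -x_1;\ \langle -x_2-x_1;\ x_2+x_1,\ 0\rangle,\ \langle -x_2;\ x_2,\ 0\rangle\big\rangle.
\end{aligned}
$$

All three trees express the network's output. The last uses only the input and has depth $T^*N_1=2$.

## 4. Turning a Classification Tree into a Perceptron Network

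For the converse we use the classical design with one neuron per split and one per leaf (Sethi (1990); see also Biau et al. (2016)). Counting wrong turns avoids the fractional weights and the two kinds of leaves in Bertsimas et al. (2018).

**Theorem 4** *A classification tree with $N_1$ splits and $N_2$ leaves equals a perceptron FNN with two hidden layers, of sizes $N_1$ and $N_2$. In particular, the two have the same accuracy on any training set.*

**Proof** Let $a_1,\dots,a_{N_1}$ be the tests of the tree. The path to leaf $r$ requires $a_i<0$ for $i$ in some set $A_r$, and $a_i\ge0$ for $i$ in some set $B_r$. With $\phi(z)=1\{z\ge0\}$, define the two hidden layers and the output layer by

$$
t_i=\phi(a_i(\mathbf x)),\qquad
h_r=\phi\Big(-\sum_{i\in A_r}t_i-\sum_{i\in B_r}(1-t_i)\Big),\qquad
c_k=\phi\Big(-1+\sum_{r\text{ labeled }k}h_r\Big).
$$

The two sums in $h_r$ count the requirements that $\mathbf x$ violates. Thus $h_r=1$ exactly for the leaf that $\mathbf x$ reaches, and $c_k=1$ exactly for the label of that leaf. ■

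Theorems 2 and 4 together show that perceptron classifiers and classification trees with hyperplanes represent the same functions.

## 5. Conclusion

A perceptron, a ReLU, a pooling step and an argmax step are each a choice between two affine expressions, decided by one affine test. Substituting such a choice into a tree adds one level. Repeating this from the output back to the input gives all the depth bounds of Bertsimas et al. (2018). Since a line of (1) may read any earlier variable, the same argument covers skip connections, and it covers leaky ReLUs through the line $\langle z;\alpha z,z\rangle$.
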